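# All ascents exponential from almost all initial assignments on valued constraint graphs of pathwidth three

Claude

*Autonomous unpublished manuscript*

## Abstract

Strict local search maximizes a pseudo-Boolean fitness function by following an ascent, a sequence of improving bit flips that ends at a local peak. Kaznatcheev and Volgering constructed valued constraint satisfaction problems (VCSPs) of arity three and pathwidth three in which all ascents from one designated assignment are exponentially long. We remove the need for a designated assignment. Our VCSP on $d$ Boolean variables has the same arity and pathwidth, and a single local peak. For every fixed $\varepsilon>0$, all ascents from all but an exponentially small fraction of its assignments have length at least $2^{(1-\varepsilon)d/5}$. A variant with exponent $(1-\varepsilon)d/7$ has binary constraints and treewidth three. For each fixed pathwidth $w\ge 11$, and with arity up to $w+1$, we raise the length to $2^{(1-9/w)d}$, which is optimal up to the constant $9$.

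We also consider local search that may flip up to $k$ bits per step. For every $k\geq2$ we construct a VCSP of treewidth two in which all such ascents from a designated assignment have length at least $2^{d/(5k)}$, and we show that treewidth one always admits a short ascent. The case of single flips at treewidth two remains open.

## 1 Introduction

A fitness function $f:\{0,1\}^d\to\mathbb Z$, together with a rule saying which assignments are adjacent, forms a *fitness landscape*. Strict local search moves through the landscape from an assignment to a fitter adjacent one, and stops when there is none. It is usually started from a random assignment and restarted when it is slow.

Local search can be exponentially slow even on instances that dynamic programming solves in polynomial time [2]. Kaznatcheev and Volgering [11] proved this for every rule of choosing improving flips, on Boolean instances of pathwidth three. Their theorem prescribes the initial assignment, so it leaves open whether a random start avoids the problem. We show that at the same pathwidth it need not.

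### 1.1 Valued constraints and their landscapes

A Boolean *VCSP-instance* represents $f$ as a sum of integer-valued constraints. Each constraint depends on a set of variables called its *scope*, and the *arity* of the instance is the size of its largest scope. Expanding the constraints into monomials gives the polynomial format of [11] without enlarging any scope. The *constraint graph* joins two variables when they share a scope.

A *tree decomposition* is a tree of sets of variables, called bins, such that every scope lies in a bin and the bins containing any given variable form a nonempty subtree. Its width is the size of its largest bin minus one. *Treewidth* is the least possible width, and *pathwidth* is the least possible width when the tree is a path.

A *$k$-move* flips at most $k$ variables, and is *improving* if it strictly increases fitness. A *$k$-peak* is an assignment with no improving $k$-move. A *$k$-ascent* is a sequence of improving $k$-moves that ends at a $k$-peak. For $k=1$ we say flip, peak and ascent.

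We write $[A]$ for the indicator of a statement $A$ and $\oplus$ for addition modulo two. We specify instances by a *penalty*, which is the negative of fitness.

### 1.2 What is known about long ascents

On tree-structured Boolean instances, all ascents have at most quadratic length [9]. At pathwidth two, some ascent can be exponential [9], and so can the steepest ascent [10]. Monien and Tscheuschner [14] and Michel and Scott [13] gave Max-Cut instances of degree four in which *all* ascents from a designated assignment are exponential. Kaznatcheev and Volgering [11] showed that both have pathwidth at least four. They reached pathwidth three with ternary constraints and a unique ascent of length $10(2^{d/8}-1)$.

Heimann, Hoang and Hougardy have since made all ascents from a designated assignment exponential in three more settings:

- paths of five-valued variables [6];
- binary Boolean constraints with three occurrences per variable [7];
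- ternary Boolean constraints with two occurrences per variable [7], where the length is $\Theta(2^{d/6})$.

These results suggest three questions.

First, *how many initial assignments can be bad?* All the lower bounds above specify the start. Single-peaked landscapes that are hard from a random start are known from the long path problems of evolutionary computation [8, 3], but those are not given as sparse VCSPs.

Second, *how long can the shortest ascent be?* The bounds above are far below $2^d$. They leave room for bounded pathwidth to guarantee a large saving over exhaustive search.

Third, *is treewidth two enough?* Kaznatcheev and Volgering conjecture that on Boolean instances of treewidth two, every assignment has an ascent of polynomial length. The same can be asked about $k$-ascents for each $k$.

### 1.3 Our contribution

Section 2 recalls the chain structure of the prior constructions. In Section 3 we build a ternary instance of pathwidth three with a single peak. Section 4 proves our main result (Theorem 5). This instance has a unique ascent of length $6(2^{d/5}-1)$ from one assignment, and all ascents from almost every assignment have nearly the same exponent. This strengthens the main theorem of [11] and answers the first question.

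Section 5 gives a version with binary constraints and treewidth three (Theorem 6). It also answers the second question: at large fixed pathwidth $w$, with unrestricted arity, the worst-case shortest ascent has length $2^{(1-\Theta(1/w))d}$ (Theorem 7 and Proposition 8).

Section 6 answers the third question for every $k\ge2$. Treewidth two allows all $k$-ascents from a designated assignment to be exponential, and treewidth one does not (Theorem 10 and Proposition 11). We do not settle the conjecture of [11] itself, which concerns $k=1$.

## 2 Prior chain constructions

The constructions of [13, 11, 7] are chains of gadgets with signals running in both directions. A gadget receives a *request* from above, makes two requests of the gadget below, and *acknowledges* once both have been served. We keep this architecture. As in the ternary construction of [7], a parity constraint issues the requests. We also use two standard devices: decreasing weights that make local search evaluate a circuit [12], and the two-latch flip-flop of digital counters.

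The proofs in [11, 7] trace the ascents from a known assignment. A random assignment contains false requests and false acknowledgements all along the chain, so we need a different argument. We prove two facts about each of our chains:

1. An ascent can stop at only one assignment.
2. The number of acknowledgements at least doubles from each gadget to the one below, up to an additive constant.

A constant-size pattern in the initial assignment is then enough to overcome the additive constant and start exponential growth.

## 3 Pathwidth three construction

The instance $\mathcal C_m$ is a chain of $m$ gadgets on $d=5m$ variables. Gadget $j\in\{1,\dots,m\}$ has the variables
$$p_j,\quad q_j,\quad u_j,\quad a_j,\quad r_{j-1}.$$
It receives the request $r_j$ and answers with the acknowledgement $a_j$. It sends the request $r_{j-1}$ to the gadget below and reads the answer $a_{j-1}$. At the top of the chain, $r_m$ is the constant $0$. At the bottom, $a_0$ is another name for the variable $r_0$.

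The *lock* of gadget $j$ is
$$\Lambda_j=[p_j\ne q_j]\,(1-a_{j-1}),$$
and it is *violated* when $\Lambda_j=1$. The penalty of $\mathcal C_m$ is $\sum_j P_j$, where
$$
\begin{aligned}
P_j={}&5^j\Big(6\Lambda_j+3[p_j\ne r_j]+2[q_j\ne p_j]+[r_{j-1}\ne r_j\oplus q_j]\Big)\\
&+4[u_j\ne q_j]+(3+2a_{j-1})[a_j\ne u_j].
\end{aligned}
$$
Every constraint has arity at most three and values of $O(d)$ bits.

**Proposition 1.** *For $m\ge2$, the instance $\mathcal C_m$ has pathwidth three.*

*Proof.* For $j=m,m-1,\dots,1$, list the bins
$$\{r_j,a_{j-1},a_j,u_j\},\quad \{r_j,a_{j-1},u_j,q_j\},\quad \{r_j,a_{j-1},q_j,p_j\},\quad \{r_j,a_{j-1},q_j,r_{j-1}\},$$
omitting the constant $r_m$. Every scope lies in a bin, and every variable occupies consecutive bins. For the lower bound, $\{p_1,q_1,r_1,r_0\}$ is a clique. ∎

To describe the improving flips, we give each variable a *target* that depends only on other variables.

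| Variable | Target |
|---|---|
| $p_j$ | $r_j$ |
| $q_j$ | $p_j$ |
| $r_{j-1}$ | $r_j\oplus q_j$ |
| $u_j$ | $q_j$ if $a_{j-1}=0$, and $a_j$ if $a_{j-1}=1$ |
| $a_j$ for $j\geq 1$ | $u_j$ |

A flip is a *repair* if it changes a lock from violated to satisfied.

**Lemma 2.** *At every assignment, a flip is improving if and only if it is a repair, or it changes no lock and moves its variable to its target.*

*Proof.* First ignore the locks. Each variable other than $u_j$ has a term that penalizes disagreement with its target. This term outweighs the total change that flipping the variable can cause in all other terms:

| Variable | Weight of its own term | Other changes total at most |
|---|---|---|
| $p_j$ | $3\cdot5^j$ | $2\cdot5^j$ |
| $q_j$ | $2\cdot5^j$ | $5^j+4$ |
| $r_{j-1}$ for $j\ge2$ | $5^j$ | $4\cdot5^{j-1}$ |
| $r_0$ | $5$ | $2$ |
| $a_j$ for $j\ge1$ | $3$ or $5$ | $2$ |

The variable $u_j$ pays $4$ for differing from $q_j$ and $3+2a_{j-1}$ for differing from $a_j$. So it too strictly prefers its target.

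Now restore the locks. Their scopes are disjoint, so a flip changes at most one of them. Flipping $p_j$, $q_j$ or $a_{j-1}$ changes the other terms by at most $5\cdot5^j$, $3\cdot5^j+4$ or $7$, respectively. Each of these is less than the weight $6\cdot5^j$ of $\Lambda_j$. ∎

**Proposition 3.** *The only peak of $\mathcal C_m$ is $0^d$.*

*Proof.* Consider a peak. If $p_j\ne q_j$, then flipping $q_j$ is improving by Lemma 2. So $p_j=q_j$ for all $j$. Flipping an $r$-, $u$- or $a$-variable therefore changes no lock, and all these variables equal their targets.

We show by induction that $a_j=r_j$. This holds for $j=0$ by definition. Suppose that $a_{j-1}=r_{j-1}$. If both were $1$, then $r_j\ne q_j=p_j$, and flipping $p_j$ would be improving. Hence both are $0$. The targets now give $q_j=r_j$, $u_j=q_j$ and $a_j=u_j$, so $a_j=r_j$.

The induction also showed that $r_{j-1}=0$ and $p_j=q_j=u_j=a_j=r_j$ for every $j$. Since $r_m=0$, all variables are zero. ∎

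## 4 All ascents exponential from almost all assignments

Fix any ascent from any initial assignment. It ends at $0^d$. For $0\le j\le m$, let $D_j$ be the number of its steps in which $a_j$ *falls* from $1$ to $0$. The ascent has length at least $D_0$.

**Lemma 4.** *For $1\le j\le m$, the following hold.*

1. *$D_{j-1}\ge 2D_j-4$.*
2. *If $j<m$, and initially $p_j=q_j=u_j=a_j=0$ and $p_{j+1}=q_{j+1}$, then $D_{j-1}\ge2D_j$.*
3. *If initially $p_j=q_j=1$, then $D_{j-1}\ge1$.*

*Proof.* By Lemma 2, a satisfied lock stays satisfied. Flipping any of the three variables of a violated lock repairs it. Hence a repair is always the first flip of its variable, and it requires a lock that was violated initially. A repair by $a_j$ goes from $0$ to $1$. Every flip that is not a repair moves its variable to its target. We draw two consequences.

**(A)** *A flip of $q_j$ that is not a repair happens while $a_{j-1}=1$.* Just before such a flip, $q_j\ne p_j$ and $\Lambda_j=0$.

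Call a time at which $a_{j-1}=0$ a *reading*, and let its value be the current value of $q_j$.

**(B)** *Suppose that $u_j=a_j=c$ at some time, and that $a_j$ has a next flip, which is not a repair. Then a reading of value $1-c$ occurs between that time and that flip.* Indeed, $u_j$ must first flip to $1-c$ while $a_j=c$. Its target then differs from $a_j$, which forces $a_{j-1}=0$ and $q_j=1-c$.

For part 1, we may assume $D_j\ge3$. Since $a_j$ ends at $0$, it flips exactly $2D_j-2$ times after its first fall. Neither that fall nor any later flip is a repair, so each of them leaves $u_j=a_j$. By (B), there are $2D_j-2$ successive readings with alternating values.

Each of the $2D_j-3$ intervals between these readings contains a flip of $q_j$, and at most one of these flips is a repair. By (A), at least $2D_j-4$ of the intervals contain a time with $a_{j-1}=1$. Each such interval ends with $a_{j-1}=0$, so it contains a fall of $a_{j-1}$.

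For part 2, both $\Lambda_j$ and $\Lambda_{j+1}$ start satisfied, so neither $q_j$ nor $a_j$ ever makes a repair. Now (B) applies to all $2D_j$ flips of $a_j$ and gives readings with values $1,0,\dots,1,0$. The variable $q_j$ starts at $0$, so it flips before the first reading and between any two consecutive ones. By (A), each of these $2D_j$ intervals contains a fall of $a_{j-1}$.

For part 3, $q_j$ must flip at some point, and $\Lambda_j$ starts satisfied. By (A), $a_{j-1}=1$ at that point, so $a_{j-1}$ must later fall. ∎

**Theorem 5.** *Consider the instance $\mathcal C_m$ on $d=5m$ variables.*

**(a)** *From the assignment with $p_m=q_m=u_m=a_m=1$ and all other variables $0$, there is exactly one ascent. Its length is $6(2^m-1)$.*

**(b)** *Let $0<\delta\le\frac12$, and let $t$ be an integer with $1\le t\le m/4$. Draw the bits of the initial assignment independently, each taking either value with probability at least $\delta$. With probability at least $1-(1-\delta^{14})^t$, all ascents from this assignment have length at least $2^{m-4t+2}$.*

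*In particular, for every fixed $0<\varepsilon<1$, all ascents from all but a $2^{-\Omega(d)}$ fraction of the assignments have length at least $2^{(1-\varepsilon)d/5}$.*

*Proof.* **The unique ascent.** Let $R_j(c)$ be the assignment to gadgets $1,\dots,j$ with $p_j=q_j=u_j=a_j=c$ and all their other variables $0$. Hold the higher gadgets fixed, with $p_{j+1}=q_{j+1}$ if $j<m$. If $r_j=c$, then every variable of $R_j(c)$ is at its target and none can flip.

We claim that if $r_j=1-c$, then the improving flips in gadgets $1,\dots,j$ are forced, and lead from $R_j(c)$ to $R_j(1-c)$ in the order
$$\sigma_j=(r_{j-1},\ \sigma_{j-1},\ p_j,\ q_j,\ r_{j-1},\ \sigma_{j-1},\ u_j,\ a_j),$$
where $\sigma_0$ is empty. In particular, $a_j$ flips only in the last step. We use induction on $j$ and Lemma 2.

At the start, only $p_j$ and $r_{j-1}$ are off target, and the lock blocks $p_j$. So $r_{j-1}$ rises. No further variable of gadget $j$ can flip until $a_{j-1}$ rises. This happens at the end of $\sigma_{j-1}$, or has already happened if $j=1$. The lower gadgets are then at rest.

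Next $p_j$, $q_j$ and $r_{j-1}$ are, in turn, the only variable off target, and none of their flips violates a lock. Gadget $j$ then has no improving flip until $a_{j-1}$ has fallen, at the end of the second $\sigma_{j-1}$. Finally $u_j$ and then $a_j$ are the only variables off target. This proves the claim.

Since $|\sigma_j|=2|\sigma_{j-1}|+6$, taking $j=m$ and $c=1$ gives (a).

**Random initial assignments.** For $4\le j\le m$, say that an assignment has a *seed at $j$* if
$$p_j=q_j=1\qquad\text{and}\qquad p_i=q_i=u_i=a_i=0\ \text{ for }i=j-1,\,j-2,\,j-3.$$
Consider any ascent from such an assignment. Part 3 of Lemma 4 gives $D_{j-1}\ge1$, and three applications of part 2 give $D_{j-4}\ge8$. Part 1 says that $D_{i-1}-4\ge2(D_i-4)$ for every $i$. Hence $D_0\ge 2^{j-2}$, whatever the other initial bits are.

A seed prescribes $14$ bits. The seeds at $j=m,m-4,\dots,m-4(t-1)$ use disjoint sets of bits, so the probability that none is present is at most $(1-\delta^{14})^t$. This proves (b). For the last statement, take $\delta=\frac12$ and $t=\lfloor\varepsilon m/4\rfloor$. ∎

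By a union bound, restarts do not help. For some $c>0$, with probability $1-2^{-\Omega(d)}$, none of $2^{cd}$ uniformly random starts has an ascent shorter than $2^{d/6}$. Part (b) also covers a start obtained by flipping each bit of the optimum independently with a small fixed probability.

## 5 Binary constraints and larger pathwidth

From now on, each penalty has a *soft* part and some *hard* terms. Hard terms take nonnegative integer values. They are multiplied by a common weight that exceeds the difference between the largest and smallest values of the soft part. Thus no improving move increases their sum, and every move that decreases their sum is improving.

In this section, gadget $j$ has one hard term $\Lambda_j$, and different hard terms depend on disjoint sets of variables. So each $\Lambda_j$ is nonincreasing along an ascent. We call a flip that decreases it a repair. As before, $r_m=0$ and $a_0=r_0$.

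### 5.1 Binary constraints

**Theorem 6.** *There are Boolean VCSP-instances on $d=7m$ variables with binary constraints, treewidth at most three, pathwidth at most four and a single peak, such that the following holds. For every fixed $\varepsilon>0$, all ascents from all but a $2^{-\Omega(d)}$ fraction of the assignments have length at least $2^{(1-\varepsilon)d/7}$.*

*Proof.* **Construction.** Gadget $j$ has the variables $p_j,q_j,u_j,v_j,a_j,h_j,r_{j-1}$. List all variables in this order within each gadget, from gadget $m$ down to gadget $1$. Give each variable $x$ an affine form $\ell_x$ in earlier variables:

| $x$ | $p_j,\ q_j$ | $u_j,\ v_j$ | $a_j$ | $h_j$ | $r_{j-1}$ |
|---|---|---|---|---|---|
| $\ell_x$ | $2r_j-1$ | $2q_j-1$ | $2v_j-1$ | $2r_j+2q_j-3$ | $2r_j+2q_j-4h_j-1$ |

The $i$th variable $x$ contributes the soft penalty $-10^{d-i}x\ell_x$. Each form takes odd values and has variable coefficients of absolute value at most $4$. So the term of $x$ outweighs the effect of $x$ on all later terms. Hence a flip that changes no hard term is improving exactly when it moves $x$ to its target $[\ell_x>0]$. When $h_j$ is at its target $r_jq_j$, the target of $r_{j-1}$ is $r_j\oplus q_j$.

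The quadratic function $\lambda(x,y,g)=(x-y)(x-y-g)$ takes values in $\{0,1,2\}$. It vanishes exactly when $x=y$ or $(x,y,g)=(1,0,1)$. The hard term is
$$\Lambda_j=\lambda(p_j,q_j,a_{j-1})+3\lambda(u_j,v_j,1-a_{j-1}),$$
which expands into unary and binary constraints. Its value is at most $8$ and determines both summands.

**Width.** Chain the bins
$$\{r_j,a_j,v_j\},\quad\{r_j,q_j,a_{j-1},v_j\},\quad\{r_j,q_j,a_{j-1},p_j\},\quad\{r_j,q_j,a_{j-1},r_{j-1}\}.$$
Attach the leaf $\{q_j,a_{j-1},v_j,u_j\}$ to the second bin and the leaf $\{r_j,q_j,r_{j-1},h_j\}$ to the fourth. This is a tree decomposition of width three. Merging these leaves into their neighbours gives a path decomposition of width four.

**The peak.** Each of the pairs $(p_j,q_j)$ and $(u_j,v_j)$ has a common target. If a pair is unequal, then flipping its off-target member is improving. So at a peak all pairs are equal, and consequently all $a$-, $h$- and $r$-variables are at their targets.

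Suppose that $a_{j-1}=r_{j-1}$. If both were $1$, then $p_j=q_j\ne r_j$, and moving this pair to $(1,0)$ would be improving. So both are $0$ and $q_j=r_j$. The same reasoning for the second pair gives $u_j=v_j=q_j$, and so $a_j=r_j$. By induction, the only peak is $0^d$.

**Counting.** Define $D_j$ as in Section 4. Each hard term is repaired at most eight times. Apart from repairs, all flips go to targets, $q_j$ flips only while $a_{j-1}=1$, and $v_j$ flips only while $a_{j-1}=0$.

There are at least $2D_j-2$ intervals between consecutive flips of $a_j$. At most $16$ have a repair as an endpoint, and each of the others contains a flip of $v_j$. So there are at least $2D_j-19$ intervals between consecutive flips of $v_j$. At most $16$ of these contain a repair of $\Lambda_j$, endpoints included. Each of the others contains a flip of $q_j$ and then a fall of $a_{j-1}$. Thus
$$D_{j-1}\ge2D_j-35.$$

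Suppose that $p_j,q_j,u_j,v_j,a_j$ and $\Lambda_{j+1}$ all start at $0$. Then none of these variables makes a repair. Each flip of $a_j$ needs a new flip of $v_j$, and each flip of $v_j$ needs a new flip of $q_j$. So in this case $D_{j-1}\ge2D_j$.

Let a seed at $j$ consist of $p_j=q_j=1$ and $u_j=v_j=0$, together with $p_i=q_i=u_i=v_i=a_i=0$ for $j-6\le i<j$. It forces $D_{j-1}\ge1$, then $D_{j-7}\ge64$, and then $D_0\ge29\cdot2^{j-7}$. A seed prescribes $34$ bits, and the top $\varepsilon m/2$ gadgets have $\Omega(m)$ disjoint places for one. The theorem follows as before. ∎

### 5.2 Nearly exhaustive ascents

For larger pathwidth, we replace the pair $(p_j,q_j)$ by a register that walks along an induced path in a hypercube. We use the theorem of Abbott and Katchalski [1] that for $b\ge8$, the $b$-dimensional hypercube has an induced cycle of length at least $77\cdot2^{b-8}$.

**Theorem 7.** *Fix $w\ge11$. There are Boolean VCSP-instances on $d=(w+2)m$ variables with pathwidth at most $w$, arity at most $w+1$ and a single peak, such that all ascents from all but a $2^{-\Omega(d)}$ fraction of the assignments have length at least $2^{(1-9/w)d}$. The implicit constant depends on $w$.*

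*Proof.* **Construction.** Put $b=w-1$ and $L=2^{b-2}$. Choose an induced path $z_0,\dots,z_L$ in $\{0,1\}^b$. For odd $i$, put $g_i=[i\equiv1 \pmod 4]$. Let
$$A=\{(z_i,g): i\text{ even},\ g\in\{0,1\}\}\ \cup\ \{(z_i,g_i): i\text{ odd}\}.$$
Gadget $j$ has a $b$-bit register $X_j$ and the variables $u_j,a_j,r_{j-1}$. Its hard term $\Lambda_j$ is the Hamming distance from $(X_j,a_{j-1})$ to $A$.

A request $r$ asks the register to travel to $z_{Lr}$. Put $\Delta(z_i,r)=|i-Lr|$. For even $i\ne Lr$, put $\rho(z_i,r)=g_{i'}$, where $i'$ is the next index from $i$ towards $Lr$. Both functions are $0$ on all other arguments. The soft penalty of gadget $j$ is
$$
\begin{aligned}
&(4L)^j\Big(2\Delta(X_j,r_j)+[r_{j-1}\ne\rho(X_j,r_j)]\Big)\\
&\qquad+2[X_j=z_L](1-u_j)+2[X_j=z_0]u_j+[a_j\ne u_j].
\end{aligned}
$$
The bins
$$\{r_j,a_j,u_j\},\quad X_j\cup\{r_j,u_j\},\quad X_j\cup\{r_j,r_{j-1}\},\quad X_j\cup\{r_{j-1},a_{j-1}\},$$
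listed for $j=m,\dots,1$, form a path decomposition of width at most $w$.

**The peak.** At a peak all hard terms vanish, because a positive Hamming distance can be reduced by one flip. A step of $X_j$ towards $z_{Lr_j}$ that stays in $A$ is improving: it gains $2(4L)^j$ and loses at most $(4L)^j+2$. Such a step always exists at an odd index, so every register is at an even index.

Flips outside the registers then change no hard term. This gives $a_j=u_j$. It also gives $r_{j-1}=\rho(X_j,r_j)$, because flipping $r_{j-1}$ changes the gadget below by at most $(4L)^{j-1}(2L+1)<(4L)^j$.

Suppose that $a_{j-1}=r_{j-1}$. If $X_j\neq z_{Lr_j}$, the definition of $\rho$ makes the next step of $X_j$ available. So $X_j=z_{Lr_j}$, and hence $r_{j-1}=0$ and $a_j=u_j=r_j$. By induction, the only peak has every register at $z_0$ and all other variables $0$.

**Counting.** Fix an ascent, and let $N_j$ be the number of flips of $a_j$. A *crossing* is a time interval in which $X_j$ goes from one end of the path to the other. At the start of a crossing $\Lambda_j=0$, and it stays $0$. Since the path is induced, the register visits all $L/2$ odd indices, with first visits in order. The values $g_i$ alternate, so a crossing contains at least $K=L/2-1$ flips of $a_{j-1}$.

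At most $b+1$ flips of $a_j$ are repairs. Between two consecutive flips of $a_j$ that are not repairs, $u_j$ flips away from $a_j$. This is improving only if $X_j=z_L$ when $u_j$ rises, or $X_j=z_0$ when $u_j$ falls. Mark the first such time in each of these intervals.

Three consecutive flips of $a_j$ with no repair among them give a crossing between two marked times. Different triples give crossings that share no step. There are at least $N_j-2-3(b+1)$ such triples, so
$$N_{j-1}\ge K(N_j-3b-5).$$
For $b\ge10$ we have $K=2^{b-3}-1\ge6b+10$. Hence $N_j\ge K$ implies $N_{j-1}\ge(K/2)N_j$.

If initially $X_j=z_L$, then there is a crossing and $N_{j-1}\ge K$. It follows that $N_0\ge(K/2)^j\ge2^{(w-6)j}$. A uniformly random assignment has $X_j=z_L$ for some $j\ge(1-1/w)m$, except with probability at most $(1-2^{-b})^{m/w}$. For such $j$,
$$(w-6)j\ \ge\ \frac{w-6}{w+2}\Big(1-\frac1w\Big)d\ \ge\ \Big(1-\frac9w\Big)d.\qquad∎$$

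A loss of order $1/w$ in the exponent is unavoidable.

**Proposition 8.** *In a Boolean VCSP-instance on $d$ variables with treewidth at most $w$, every assignment has an ascent of length at most $(d+1)2^{(1-1/(w+1))d}$.*

*Proof.* The constraint graph is $(w+1)$-colourable, so it has an independent set $I$ with $|I|\ge d/(w+1)$. Proceed in rounds. In each round, make improving flips in $I$ until none is left, and then make one other improving flip if there is one.

No two variables of $I$ share a scope, so each flips at most once per round. After the flips in $I$, the fitness is the largest possible given the values outside $I$. This fitness increases from round to round, so the values outside $I$ never repeat at that point of a round. There are therefore at most $2^{d-|I|}$ rounds. ∎

## 6 Treewidth two construction for larger moves

Fix $k\ge2$. In Section 3, both halves of a gadget read $a_{j-1}$ directly. Here one half reads it indirectly: it can advance only by a move that uses all $k$ flips, and that move is possible only when $a_{j-1}=1$. This lowers the treewidth to two.

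A *block of size $s$* is a path of $s$ variables joined by hard equality constraints. Only its first variable appears in other constraints, and we name the block after that variable. Padding with rigid copies is a familiar way to control the size of a move; see for example [4, Remark 3.2].

Gadget $j$ of the instance $\mathcal T_{m,k}$ has the following blocks.

| Blocks | $p_j,\ q_j,\ s_j$ | $a_j,\ r_{j-1}$ | $y_j$ |
|---|---|---|---|
| Size | $k$ | $k-1$ | $1$ |

Now $r_m$ is the constant $1$, and $a_0$ is a separate block of size one. So there are $d=(5k-1)m+1\le5km$ variables. The remaining hard terms are the indicators of violating the following conditions.

- **(H1)** If $p_j\ne q_j$, then $a_{j-1}=0$.
- **(H2)** If $y_j=0$, then $a_j=s_j$.
- **(H3)** If $y_j=1$, then $a_j\ne p_j$.
- **(H4)** If $y_j=1$, then $r_{j-1}=1$.
- **(H5)** If $y_j=0$ and $r_{j-1}=1$, then $a_{j-1}=1$.

The soft penalty is
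$$[a_0\ne r_0]+\sum_{j=1}^m\Big(6^j\big(5[p_j\ne r_j]+\varphi_j\big)+[q_j\ne p_j]\Big),$$
where
$$\varphi_j=4[a_j\ne p_j]-2y_j+r_{j-1}-[a_j\ne s_j].$$
Each summand of $\varphi_j$ is a separate constraint, so the arity is three.

**Proposition 9.** *The instance $\mathcal T_{m,k}$ has treewidth two.*

*Proof.* For $j=m,\dots,1$, chain the bins
$$\{r_j,a_j,p_j\},\quad\{a_j,p_j,y_j\},\quad\{p_j,y_j,a_{j-1}\},\quad\{y_j,a_{j-1},r_{j-1}\}.$$
Attach $\{a_j,y_j,s_j\}$ to the second bin and $\{p_j,a_{j-1},q_j\}$ to the third. The rest of each block is a pendant path and needs only bins of size two. The graph contains a triangle, so its treewidth is exactly two. ∎

**Theorem 10.** *For every $k\ge2$ and $m\geq1$, all $k$-ascents from $0^d$ in $\mathcal T_{m,k}$ have length at least $2^m\ge2^{d/(5k)}$.*

*Proof.* Call an assignment *feasible* if all hard terms vanish. The assignment $0^d$ is feasible, so every assignment on the $k$-ascent is feasible. Each move therefore flips whole blocks of total size at most $k$. In particular, a block of size $k$ can only flip alone.

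By (H2)–(H4), a feasible gadget is in one of six phases, which we name by the value of $\varphi_j$.

| $\varphi_j$ | $[a_j\ne p_j]$ | $y_j$ | $r_{j-1}$ | $[a_j\ne s_j]$ | Blocks flipped to reach the next row |
|---|---|---|---|---|---|
| 5 | 1 | 0 | 1 | 0 | $r_{j-1}$ |
| 4 | 1 | 0 | 0 | 0 | $y_j,\ r_{j-1}$ |
| 3 | 1 | 1 | 1 | 0 | $s_j$ |
| 2 | 1 | 1 | 1 | 1 | $a_j,\ y_j$ |
| 1 | 0 | 0 | 1 | 0 | $r_{j-1}$ |
| 0 | 0 | 0 | 0 | 0 | none |

Each listed move has size at most $k$ and gains $6^j$ through $\varphi_j$. Its only other soft effect is through $r_{j-1}$, and is at most $5\cdot6^{j-1}$. So it is improving whenever its result is feasible.

**Where the ascent ends.** The moves out of phases $5$, $4$, $3$ and $1$ always preserve feasibility. Flipping $q_j$ when $q_j\ne p_j$ is also feasible and improving. Hence at a feasible $k$-peak, every gadget has $p_j=q_j$ and is in phase $0$ or $2$. Conditions (H1) and (H5) then hold for either value of $a_{j-1}$. In particular $a_0$ is free to flip, so $a_0=r_0$.

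Suppose that $a_{j-1}=r_{j-1}$. In phase $2$ this value would be $1$, and the move to phase $1$ would be feasible. So gadget $j$ is in phase $0$, with $a_j=p_j$ and $y_j=r_{j-1}=a_{j-1}=0$. Flipping $p_j$ is then feasible. If $p_j\ne r_j$, this flip gains $5\cdot6^j-4\cdot6^j-1>0$. Hence $a_j=p_j=r_j$.

By induction, the ascent ends with $a_m=1$ and $a_j=0$ for all $j<m$.

**When $a_j$ can flip.** Consider a step that flips $a_j$, where $j\ge1$. It flips neither $p_j$ nor $s_j$. If $y_j$ stayed $0$, then (H2) would fail before or after the step. If $y_j$ stayed $1$, then (H3) would. So $y_j$ flips too, and this uses up all $k$ flips.

On the side of the step where $y_j=1$, we have $r_{j-1}=1$ and $a_j\ne p_j$. On the other side, we have $a_j=s_j$. The step is therefore between phases $2$ and $1$. Since it is improving, it goes from $2$ to $1$. Thus it leaves $a_j=p_j$, and by (H5) it happens while $a_{j-1}=1$.

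**When $p_j$ can flip.** The block $p_j$ flips alone, so $p_j\ne q_j$ either before or after the step. By (H1), the step happens while $a_{j-1}=0$.

**Length of the ascent.** Let $N_j$ be the number of steps that flip $a_j$. For $j\geq1$, each such step starts with $a_j\ne p_j$ and ends with $a_j=p_j$. So $p_j$ flips between any two of them. Thus $a_{j-1}$ is $1$ at every flip of $a_j$, and is $0$ at some time between any two consecutive ones. It also starts and ends at $0$. Therefore $N_{j-1}\ge2N_j$. Since $N_m\ge1$, we obtain $N_0\ge2^m$. ∎

The treewidth in Theorem 10 cannot be lowered. The proof is a standard uncrossing argument for supermodular functions [5].

**Proposition 11.** *If the constraint graph of a Boolean VCSP-instance on $d$ variables is a forest, then for every $k\ge1$, every assignment has a $k$-ascent of length at most $2d$.*

*Proof.* The fitness is a quadratic polynomial. Working outward from a root of each tree, complement variables so that all quadratic coefficients become nonnegative. This preserves Hamming distances. Identifying assignments with sets, we then have
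$$f(X)+f(Y)\le f(X\cup Y)+f(X\cap Y).\tag{1}$$

First make improving additions of at most $k$ elements until none is left. Then make inclusion-minimal improving removals of at most $k$ elements until none is left. Each stage has at most $d$ steps.

We claim that the second stage never creates an improving addition. Suppose that $X$ has none, and that $R$ is removed from it. Let $Y=(X\setminus R)\cup S$ with $|S|\le k$. Since $f(X\cup Y)\le f(X)$, inequality (1) gives
$$f(Y)\le f(X\cap Y)=f\big(X\setminus(R\setminus S)\big).$$
If $R\cap S=\emptyset$, the right side is $f(X\setminus R)$. Otherwise, by minimality of $R$, it is at most $f(X)<f(X\setminus R)$. This proves the claim.

So the final set $X$ has no improving addition or removal of size at most $k$. For any $Y$ within distance $k$ of $X$, both $X\cup Y$ and $X\cap Y$ have fitness at most $f(X)$. By (1), $f(Y)\le f(X)$, and $X$ is a $k$-peak. ∎

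## 7 Discussion

At pathwidth three, exponentially long ascents can be unavoidable from almost every assignment, even when the landscape has a single peak. The locks make this possible. An error in the initial assignment costs only a constant number of acknowledgements in its gadget, and the doubling along the chain outgrows these losses. Our probability bounds are asymptotic, and we have not optimized the size of the seeds.

For every $k\ge2$, two is the least treewidth at which all $k$-ascents from some assignment can be exponential. So the analogue of the conjecture of Kaznatcheev and Volgering [11] fails for every larger move size. Any proof of their conjecture must use a property of single flips that already fails for pairs of flips.

Besides that conjecture, we leave two questions open. The instances of Theorem 10 depend on $k$, and the tree decomposition that we give for them branches. Can all $k$-ascents be exponential at *pathwidth* two? And can the bound for almost all assignments be achieved with binary constraints and pathwidth three at the same time?
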